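# Cross-Validated Kernel Regression with Unbounded Responses: Exact Moment Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when leave-one-out selection of the bandwidth matrix of a Nadaraya–Watson estimate is consistent for every input distribution, for the window kernel and the usual polynomial kernels. It is consistent for all square-integrable responses if and only if the candidate windows have bounded aspect ratios. More generally, we identify the exact moment condition in terms of the number of window shapes searched. In dimension at least two, the quantity that must be integrable is $Y^2$ for a scalar bandwidth, $Y^2\log\log|Y|$ for coordinatewise bandwidths with polynomially bounded ratios, and $Y^2\log|Y|$ for bandwidth matrices. Under these conditions the error tends to zero almost surely. Under any weaker moment condition it can fail to do so even in probability.

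## 1. Introduction

Local averaging estimates of a regression function need almost no assumptions. Stone (1977) showed that nearest neighbor estimates are *universally consistent*: their squared $L_2$ error tends to zero for every distribution of $(X,Y)$ with $\mathbb E[Y^2]<\infty$. Devroye and Wagner (1980) and Spiegelman and Sacks (1980) proved the same for the Nadaraya–Watson kernel estimate, with any deterministic bandwidths satisfying $h_n\to0$ and $nh_n^d\to\infty$.

In practice, the bandwidth is chosen from the data, commonly by minimizing the leave-one-out error. The search may range over one bandwidth, over one bandwidth per coordinate (Hall et al., 2007), or over a whole matrix, as in metric learning (Weinberger and Tesauro, 2007). To our knowledge, it has remained open whether universal consistency survives this step.

The difficulty is that neither the loss nor the candidate predictors are bounded. One large response can determine the prediction on a region that contains no sample point. The leave-one-out error does not see the resulting loss. It even favors windows under which a large response has no neighbors in the sample.

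This paper resolves the question for the window, Epanechnikov, biweight and higher-degree kernels of the same family. Cross-validation is universally consistent if and only if the aspect ratios of the candidate windows are bounded, and in that case the convergence is almost sure. Thus, an unrestricted search over one bandwidth always works, while an unrestricted search over two does not. We also quantify the price of a larger search. Let $\ell(n)$ be the logarithm of the number of essentially different window shapes searched at sample size $n$, capped at $\log n$. Under a mild regularity condition on $\ell$, the exact moment condition is $\mathbb E[Y^2\ell(Y^2)]<\infty$.

Earlier results fall into three groups.

- For deterministic bandwidths, almost sure convergence was proved by Devroye and Krzyżak (1989) for bounded responses. Walk (2005) and Hansmann et al. (2019) treat square-integrable responses under restrictions on the kernel and the bandwidth sequence.
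- For data-driven bandwidths, the distribution-free guarantees assume bounded responses. See Györfi et al. (2002, Chapters 7 and 8) and Kohler et al. (2003), which is the work closest to ours. Conn and Li (2019) study $K$-fold selection of a bandwidth matrix.
- The asymptotic optimality theory of Härdle and Marron (1985) and Hall et al. (2007) allows unbounded responses, but requires a smooth input density and higher moments.

Our proofs borrow several ideas. The covering by cones is due to Stone (1977), and truncation is used as in Devroye et al. (1994). Integrating a relative deviation bound over the level sets of an unbounded function is the method of Vapnik (1998) and Cortes et al. (2019). The relative deviation bound that we need must have no logarithmic factor; it is akin to the bounds for intersection-closed classes of Darnstädt (2015) and Hanneke (2016). The counterexample uses a star configuration in the sense of Hanneke and Yang (2015) and an unsampled-atom argument like that of Auer and Ortner (2007).

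Section 2 fixes notation. Section 3 bounds the total weight that a group of sample points can receive, uniformly over bandwidth matrices. Section 4 derives the sufficiency of the moment condition, and Section 5 proves its necessity.

## 2. Preliminaries

Let $(X,Y),(X_1,Y_1),\dots$ be i.i.d. in $\mathbb R^d\times\mathbb R$ with $\mathbb E[Y^2]<\infty$. We write $\mu$ for the law of $X$, $m(x)=\mathbb E[Y\mid X=x]$, and $R^*=\mathbb E[(Y-m(X))^2]$.

Let $\mathcal P$ be the set of positive definite $d\times d$ matrices, and fix an integer $q\ge0$. For $A\in\mathcal P$, define
$$
\|u\|_A=\sqrt{u^\top Au},\qquad W_A=\{u:\|u\|_A<1\},\qquad K_A(u)=(1-\|u\|_A^2)^q\,1_{W_A}(u).
$$
The ellipsoid $W_A$ is the *window*. A scalar bandwidth $h$ corresponds to $A=h^{-2}\mathrm{Id}$, and $q=0,1,2$ give the window, Epanechnikov and biweight kernels. With the usual convention $0/0=0$, the kernel estimate is
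$$
m_{n,A}(x)=\sum_{i=1}^n w^A_{n,i}(x)Y_i,\qquad w^A_{n,i}(x)=\frac{K_A(x-X_i)}{\sum_{l=1}^nK_A(x-X_l)}.
$$
We write $m^{-I}_{n,A}$ for the estimate computed without the points indexed by $I$. The risk and the leave-one-out error are
$$
R_n(A)=R^*+\int(m_{n,A}-m)^2\,d\mu,\qquad \widehat R_n(A)=\frac1n\sum_{i=1}^n\big(Y_i-m_{n,A}^{-\{i\}}(X_i)\big)^2 .
$$
Thus $R_n(A)$ is the expected squared loss of $m_{n,A}$ on a fresh pair $(X,Y)$. Suppose that $Y=Y'+Y''$, where both terms are square-integrable functions of $(X,Y)$. We mark with primes the quantities obtained when $Y$ is replaced by $Y'$ or $Y''$ throughout. Residuals are linear in the responses, so Minkowski's inequality gives
$$
\big|\widehat R_n(A)^{1/2}-\widehat R_n'(A)^{1/2}\big|\le\widehat R_n''(A)^{1/2},\qquad \big|R_n(A)^{1/2}-R_n'(A)^{1/2}\big|\le R_n''(A)^{1/2}. \tag{1}
$$

A *search family* is a sequence $\mathcal A_1\subseteq\mathcal A_2\subseteq\cdots$ of non-empty Borel subsets of $\mathcal P$, each closed under multiplication by positive scalars. A *cross-validation rule* is a measurable choice of $\widehat A_n\in\mathcal A_n$ that minimizes $\widehat R_n$ over $\mathcal A_n$ if a minimizer exists, and is within $1/n$ of the infimum otherwise. The rule is *weakly* or *strongly consistent* if $R_n(\widehat A_n)\to R^*$ in probability or almost surely, respectively.

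We compare the shapes of two windows by
$$
\kappa(A,Q)=\max_{u\neq0}\frac{\|u\|_A}{\|u\|_Q}\cdot\max_{u\ne0}\frac{\|u\|_Q}{\|u\|_A}.
$$
This quantity is symmetric, is unchanged when either matrix is rescaled, and satisfies $\kappa(A,A')\le\kappa(A,Q)\kappa(Q,A')$. The *aspect ratio* of $A$ is $\kappa(A)=\kappa(A,\mathrm{Id})$. The *number of shapes* $M(\mathcal A)$ is the least size, possibly infinite, of a set $\mathcal Q\subseteq\mathcal P$ such that every $A\in\mathcal A$ has $\kappa(A,Q)\le2$ for some $Q\in\mathcal Q$. For a search family and $t\ge0$, let
$$
\ell(t)=1+\log\min\{M(\mathcal A_n),\,n\},\qquad\text{where } n=\max\{1,\lceil t\rceil\}.
$$
The function $\ell$ is non-decreasing. We call the family *regular* if $\ell(n^2)\le c_0\,\ell(n)$ for some constant $c_0$ and all $n$.

The letter $C$ denotes constants depending only on $d$ and $q$. All suprema below are suprema of jointly Borel functions over Borel sets, and hence universally measurable.

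We use two known results. For a class $\mathcal F$ of sets, $\Pi_{\mathcal F}(N)$ denotes the largest number of subsets that $\mathcal F$ cuts out of $N$ points.

**Theorem 1** (Vapnik–Chervonenkis inequalities). *Let $P_N$ be the empirical measure of $N$ independent draws from $P$. For all $\epsilon>0$,*
$$
\Pr\Big[\sup_{E\in\mathcal F}|P(E)-P_N(E)|>\epsilon\Big]\le8\,\Pi_{\mathcal F}(N)\,e^{-N\epsilon^2/32}, \tag{2}
$$
$$
\Pr\Big[\sup_{E\in\mathcal F}\big(P(E)-2P_N(E)\big)>\epsilon\Big]\le4\,\Pi_{\mathcal F}(2N)\,e^{-N\epsilon/8}. \tag{3}
$$

Inequality (2) is Theorem 12.5 of Devroye et al. (1996). Inequality (3) follows from the relative deviation bound of Anthony and Shawe-Taylor (1993); see Cortes et al. (2019) for this form.

**Theorem 2** (Warren, 1968; Goldberg and Jerrum, 1995). *Any $k$ real polynomials of degree at most $g\ge1$ in $p$ variables have at most $(8egk)^p$ sign patterns in $\{-,0,+\}^k$.*

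## 3. Relative deviation bounds for kernel weights

We first bound a kernel weight by counts of sample points in simple sets. Fix unit vectors $e_1,\dots,e_J$, with $J\le C$, such that every unit vector is within distance $1/8$ of one of them. The cones
$$
\Gamma_j=\big\{u:\langle u,e_j\rangle\ge\tfrac{127}{128}\|u\|\big\}
$$
cover $\mathbb R^d$, and two unit vectors in the same cone are within distance $1/4$. A *sector* with apex $a$ is a set
$$
E_{Q,a,j}(\tau)=\big\{x: Q^{1/2}(x-a)\in\Gamma_j,\ \|x-a\|_Q\le\tau\big\}.
$$
It contains $a$ if $\tau\ge0$ and is empty otherwise. Let $\beta=(3/4)^q$.

**Lemma 3.** *Let $\kappa(A,Q)\le2$ and $a\in\mathbb R^d$. There is a family $\mathcal E(A,Q,a)$ of at most $9J$ sectors $E_{Q,a,j}(\tau)$, with $\tau>0$, such that for every finite list of points $(x_l)$ that includes $a$, and every $x$,*
$$
\frac{K_A(x-a)}{\sum_lK_A(x-x_l)}\le\sum_{E\in\mathcal E(A,Q,a)}\frac{1_E(x)}{\beta\,\#\{l:x_l\in E\}}. \tag{4}
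$$

**Proof.** Choose $h>0$ such that $\|u\|_Q\le h\|u\|_A\le2\|u\|_Q$ for all $u$. Take the sectors with $j\le J$ and radii $\tau_i=(4/3)^ih/8$, $0\le i\le8$. We may assume that $K_A(x-a)>0$, so that $\rho=\|x-a\|_Q<h\le\tau_8$. Let $i$ be the least index with $\rho\le\tau_i$, and let $E$ be a sector of radius $\tau_i$ containing $x$. It suffices to show that $K_A(x-x')\ge\beta K_A(x-a)$ for all $x'\in E$.

If $i=0$, then $\|x-x'\|_A\le1/2$, and so $K_A(x-x')\ge\beta$.

If $i\ge1$, write $x-a=\rho u$ and $x'-a=\rho'v$, with $\|u\|_Q=\|v\|_Q=1$ and $\|u-v\|_Q\le1/4$. Then $\rho'\le4\rho/3$ and $\|u-v\|_A\le 1/(2h)\le\|u\|_A/2$. Hence
$$
\|x-x'\|_A\le\big(|\rho-\rho'|+\rho'/2\big)\|u\|_A\le\rho\|u\|_A=\|x-a\|_A,
$$
and $K_A(x-x')\ge K_A(x-a)$. ∎

This already controls the leave-one-out error, with no probabilistic argument.

**Corollary 4.** *For every sample, $\sup_{A\in\mathcal P}\widehat R_n(A)\le\frac Cn\sum_{i=1}^nY_i^2$.*

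**Proof.** Let $w_{ij}$ be the weight of $Y_j$ in $m^{-\{i\}}_{n,A}(X_i)$. Apply (4) with $Q=A$, $a=X_j$, $x=X_i$ and the list $(X_l)_{l\ne i}$. A sector containing $k+1$ sample points, $X_j$ included, contributes $1/(\beta k)$ for each of $k$ indices $i\neq j$. Thus $\sum_{i\ne j}w_{ij}\le9J/\beta$. By Jensen's inequality,
$$
n\widehat R_n(A)\le2\sum_iY_i^2+2\sum_jY_j^2\sum_{i\ne j}w_{ij}\le C\sum_iY_i^2 . \qquad ∎
$$

To control the risk, we must compare the probability of a sector with the number of sample points in it. Sectors with different apexes can share one undersampled region. The next lemma collects all such regions in a single small set. For a sample $S$, let $S(E)$ denote the number of its points in $E$.

**Lemma 5.** *Let $f_1,\dots,f_p:\mathbb R^d\to[0,\infty]$ be Borel functions, and let $E_j(\tau)=\{f_j\le\tau\}$ for $\tau\in[-1,\infty)$. Let $\mathcal U$ be the class of all unions $E_1(\tau_1)\cup\dots\cup E_p(\tau_p)$. For $S\sim\mu^N$, define*
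$$
\xi=\sup_{U\in\mathcal U}\big(N\mu(U)-2S(U)\big).
$$
*Then $\mathbb E[e^{\xi/2}]\le e^{3p}$. Moreover, for every $S$ there is a set $U^*$ such that*
$$
N\mu(U^*)\le2\xi\qquad\text{and}\qquad N\mu\big(E_j(\tau)\setminus U^*\big)\le4S(E_j(\tau))+1\quad\text{for all }j,\tau. \tag{5}
$$

**Proof.** To a vector $\mathbf k=(k_1,\dots,k_p)$ of non-negative integers we associate deterministic sets $V_0=\emptyset$ and $V_j=V_{j-1}\cup E_j(\sigma_j)$. Here $\sigma_j$ is the least $\sigma\ge-1$ with $N\mu(E_j(\sigma)\setminus V_{j-1})\ge k_j$. If some $\sigma$ qualifies, a least one exists by right-continuity. If none does, we discard $\mathbf k$. The set $V^{\mathbf k}=V_p$ satisfies $N\mu(V^{\mathbf k})\ge|\mathbf k|$, where $|\mathbf k|=\sum_jk_j$.

Given $U=\bigcup_jE_j(\tau_j)$, choose recursively $k_j=\lfloor N\mu(E_j(\tau_j)\setminus V_{j-1})\rfloor$. Then $\sigma_j\le\tau_j$, so $V_j\subseteq\bigcup_{i\le j}E_i(\tau_i)$ for all $j$. It follows that $V^{\mathbf k}\subseteq U$ and
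$$
N\mu(U)\le\sum_jN\mu\big(E_j(\tau_j)\setminus V_{j-1}\big)\le|\mathbf k|+p.
$$
Therefore $\xi\le p+\max_{\mathbf k}\big(|\mathbf k|-2S(V^{\mathbf k})\big)$. Since $S(V^{\mathbf k})$ is binomial,
$$
\mathbb E\big[e^{-S(V^{\mathbf k})}\big]\le e^{-(1-1/e)N\mu(V^{\mathbf k})}\le e^{-0.6|\mathbf k|}.
$$
Summing over $\mathbf k$ gives
$$
\mathbb E[e^{\xi/2}]\le e^{p/2}\sum_{\mathbf k}e^{-0.1|\mathbf k|}\le\Big(\frac{e^{1/2}}{1-e^{-0.1}}\Big)^p\le e^{3p}.
$$

For the second claim, let $\Phi(U)=N\mu(U)-4S(U)$. Since $\emptyset\in\mathcal U$, there is $U^*\in\mathcal U$ with $\Phi(U^*)\ge\max\{0,\sup_{\mathcal U}\Phi-1\}$. Then
$$
N\mu(U^*)\le2S(U^*)+\xi\le\tfrac12N\mu(U^*)+\xi,
$$
which is the first part of (5). For $E=E_j(\tau)$, the set $U^*\cup E$ belongs to $\mathcal U$. Hence $\Phi(E\setminus U^*)=\Phi(U^*\cup E)-\Phi(U^*)\le1$, which gives the second part. ∎

We can now bound the average weight received by $k$ fixed points that compete with an independent sample.

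**Lemma 6.** *Let $M(\mathcal A)<\infty$, let $a_1,\dots,a_k\in\mathbb R^d$ be fixed, and let $S\sim\mu^N$. Define*
$$
\pi_A(x)=\frac{\sum_{i}K_A(x-a_i)}{\sum_iK_A(x-a_i)+\sum_{x'\in S}K_A(x-x')},\qquad G=\sup_{A\in\mathcal A}N\!\int\pi_A\,d\mu .
$$
*Then $\mathbb E[e^{(G-c_1k)/4}]\le M(\mathcal A)$, where $c_1=12J+36J/\beta$.*

**Proof.** Let $\mathcal Q$ be a set attaining $M(\mathcal A)$, and fix $Q\in\mathcal Q$. Apply Lemma 5 to the $p=Jk$ families $\tau\mapsto E_{Q,a_i,j}(\tau)$, obtaining $\xi_Q$ and $U^*$. If $\kappa(A,Q)\le2$, then (4), applied to the list made of $a_i$ and $S$, gives
$$
\pi_A(x)\le\sum_{i=1}^k\ \sum_{E\in\mathcal E(A,Q,a_i)}\frac{1_E(x)}{\beta\,(1+S(E))}.
$$
We integrate this bound outside $U^*$ and use $\pi_A\le1$ on $U^*$. By (5),
$$
N\!\int\pi_A\,d\mu\le2\xi_Q+36Jk/\beta .
$$
Thus $e^{G/4}\le e^{9Jk/\beta}\sum_{Q\in\mathcal Q}e^{\xi_Q/2}$, and each term of the sum has expectation at most $e^{3Jk}$. ∎

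Integration over level sets extends this bound to unbounded responses.

**Theorem 7.** *Let $\mathcal A\subseteq\mathcal P$ be a non-empty Borel set, $N\ge1$, and $\Lambda=1+\log\min\{M(\mathcal A),4N\}$. Let $Z=z(X,Y)\ge0$ and $Z_i=z(X_i,Y_i)$, and define*
$$
T_N=\max_{2N\le n\le4N}\ \sup_{A\in\mathcal A}\ \sum_{i=1}^nZ_i\int w^A_{n,i}\,d\mu .
$$
*Then, for all $\epsilon>0$,*
$$
\Pr\Big[T_N>\frac{C\Lambda}N\sum_{i=1}^{4N}Z_i+\epsilon\Big]\le\frac1N+4N\,\mathbb E\big[e^{-\epsilon N/(8Z)}\big],
$$
*where the exponential is read as $0$ when $Z=0$.*

**Proof.** Write $M=M(\mathcal A)$.

*Case $M\le4N$.* Split the indices into the two blocks $\{1,\dots,N\}$ and $\{N+1,\dots,4N\}$. Pair the first block with the sample $S=(X_{N+1},\dots,X_{2N})$ and the second with $S=(X_1,\dots,X_N)$. Fix a block $I$ and condition on its data, of which $S$ is independent. Let $Z^*=\max_{i\in I}Z_i$. We may assume $Z^*>0$, since otherwise the block contributes nothing.

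For $0\le t<Z^*$, let $k_t$ be the number of $i\in I$ with $Z_i>t$. Let $\pi_{A,t}$ and $G_t$ be the quantities of Lemma 6 for the corresponding points $X_i$. For $2N\le n\le4N$, the denominator of $w^A_{n,i}$ includes all of $S$, so
$$
\sum_{i\in I,\ i\le n}w_{n,i}^A\,1_{Z_i>t}\le\pi_{A,t}.
$$
Integrating over $x$ and $t$ shows that the block contributes at most $\int_0^{Z^*}G_t\,dt$ to $NT_N$. Define
$$
\zeta=\frac1{Z^*}\int_0^{Z^*}(G_t-c_1k_t)\,dt-4\log M .
$$
Since $\int_0^{Z^*}k_t\,dt=\sum_{i\in I}Z_i\ge Z^*$, we have
$$
\int_0^{Z^*}G_t\,dt\le(c_1+4\log M)\sum_{i\in I}Z_i+Z^*\zeta .
$$
By Jensen's inequality and Lemma 6, the conditional expectation of $e^{\zeta/4}$ is at most $1$. The conditional probability that $Z^*\zeta>\epsilon N/2$ is therefore at most
$$
e^{-\epsilon N/(8Z^*)}\le\sum_{i\in I}e^{-\epsilon N/(8Z_i)}.
$$
Taking expectations and adding the two blocks proves the claim.

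*Case $M>4N$.* Membership of a point in $E_{Q,a,j}(\tau)$, for $\tau\ge 0$, is described by three polynomial inequalities of degree at most four in $(Q^{1/2},a,\tau)$. By Theorem 2, the class of all sectors has $\Pi(2N)\le(4N)^C$. Let $S=(X_1,\dots,X_N)$. By (3), with probability at least $1-1/N$, every sector satisfies $N\mu(E)\le2S(E)+C\Lambda$.

For $n\ge 2N$ and $i\le n$, each sector $E\in\mathcal E(A,A,X_i)$ contains at least $\max\{1,S(E)\}$ of the points $X_1,\dots,X_n$. On the event above, (4) thus gives $\int w_{n,i}^A\,d\mu\le C\Lambda/N$ for all such $n$, $i$ and all $A$. ∎

The bound depends on the number of shapes but not on the range of scales. It also holds for a whole dyadic block of sample sizes at once, which lets us prove almost sure convergence without extra moments.

## 4. Consistency of cross-validation

### 4.1 Bounded responses

The bounded case needs only standard tools. We use a stability argument in the spirit of Devroye and Wagner (1979) and Kearns and Ron (1999), and we do not optimize the rate.

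**Proposition 8.** *If $|Y|\le B$ and $n\ge2$, then with probability at least $1-n^{-2}$,*
$$
\sup_{A\in\mathcal P}|\widehat R_n(A)-R_n(A)|\le CB^2n^{-1/3}\sqrt{\log n}.
$$

**Proof.** By scaling, assume $B=1$. Let $r=\lceil n^{2/3}\rceil$. For a set $I$ of $r$ indices, let $R^I(A)$ be the risk of $m^{-I}_{n,A}$, and let $\widehat R^I(A)$ be its average loss on the points indexed by $I$. Put $D_I=\sup_A|\widehat R^I(A)-R^I(A)|$.

Deleting points of total weight $w$ changes a prediction by at most $2w$, and its loss by at most $8w$. Let $I$ be uniformly random. At any $x$, the expected weight of $I$ in $m_{n,A}(x)$ is at most $r/n$. Given $i\in I$, the expected weight of $I\setminus\{i\}$ in $m^{-\{i\}}_{n,A}(X_i)$ is at most $(r-1)/(n-1)\le r/n$. Hence $|R_n-\mathbb E_IR^I|\le8r/n$ and $|\widehat R_n-\mathbb E_I\widehat R^I|\le8r/n$ for every $A$, so
$$
\sup_A|\widehat R_n(A)-R_n(A)|\le16r/n+\mathbb E_I[D_I]. \tag{6}
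$$

Now fix $I$ and condition on the other points. The losses lie in $[0,4]$, so $D_I$ is at most four times the uniform deviation over the sets
$$
\big\{(x,y):(y-m^{-I}_{n,A}(x))^2>t\big\},\qquad A\in\mathcal P,\ t\in\mathbb R .
$$
Consider any $r$ points $(x_l,y_l)$. By Theorem 2, the affine functions $A\mapsto1-\|x_l-X_i\|_A^2$ have at most $n^C$ sign patterns. For a given pattern, each $m^{-I}_{n,A}(x_l)$ is either zero or a ratio of fixed polynomials in $A$ of degree at most $q$, with positive denominator. Membership in the sets above is then a polynomial inequality of degree at most $2q+1$ in $(A,t)$. A second use of Theorem 2 gives $\Pi(r)\le n^C$.

By (2), $\Pr[D_I>\eta]\le n^{-3}$ for $\eta=C\sqrt{(\log n)/r}$. By Markov's inequality, with probability at least $1-n^{-2}$, at most a fraction $1/n$ of the sets $I$ have $D_I>\eta$. In that case $\mathbb E_I[D_I]\le\eta+4/n$, and (6) concludes the proof. ∎

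### 4.2 Unbounded responses

We first check that some candidate has a small leave-one-out error.

**Lemma 9.** *For every search family, $\limsup_n\inf_{A\in\mathcal A_n}\widehat R_n(A)\le R^*$ almost surely.*

**Proof.** Fix $\eta>0$. Choose a continuous, compactly supported $g$ with $\|g(X)-m(X)\|_2\le\eta$, and a truncation $\bar Y$ of $Y$ with $\|Y-\bar Y\|_2\le\eta$. Let $V=\bar Y-\mathbb E[\bar Y\mid X]$, so that $\|Y-m(X)-V\|_2\le\eta$. Then $Y'=g(X)+V$ is bounded, and $Y''=Y-Y'$ satisfies $\|Y''\|_2\le2\eta$.

Fix $A\in\mathcal A_1$ with a window so small that $|g(x)-g(x')|\le\eta$ whenever $x-x'\in W_A$. For $x$ in the support of $\mu$, the strong law of large numbers gives, almost surely,
$$
m'_{n,A}(x)\to\frac{\mathbb E[g(X)K_A(x-X)]}{\mathbb E[K_A(x-X)]},
$$
and the limit is within $\eta$ of $g(x)$. By Fubini's theorem and bounded convergence, almost surely
$$
\limsup_nR_n'(A)^{1/2}\le\|V\|_2+\eta\le\sqrt{R^*}+2\eta .
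$$
By Proposition 8 and the Borel–Cantelli lemma, the same bound holds for $\widehat R'_n(A)^{1/2}$. By Corollary 4, $\limsup_n\widehat R_n''(A)\le C\eta^2$ almost surely. Apply (1) and let $\eta\to0$ along a sequence. ∎

**Theorem 10.** *Let the search family be regular, and assume $\mathbb E[Y^2\ell(Y^2)]<\infty$. Then*
$$
\sup_{A\in\mathcal A_n}|\widehat R_n(A)-R_n(A)|\to0\quad\text{almost surely}, \tag{7}
$$
*and every cross-validation rule is strongly consistent.*

**Proof.** Given $n\ge8$, let $N$ be the power of two with $2N\le n<4N$. Set $Y''=Y1_{Y^2>N^{1/4}}$ and $Y'=Y-Y''$. By (1),
$$
\big|\widehat R_n^{1/2}-R_n^{1/2}\big|\le|\widehat R_n'-R_n'|^{1/2}+(\widehat R_n'')^{1/2}+(R_n'')^{1/2}. \tag{8}
$$
We show that each term tends to zero almost surely, uniformly on $\mathcal A_n$.

For the first term, apply Proposition 8 with $B^2=N^{1/4}\le n^{1/4}$, and the Borel–Cantelli lemma.

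For the second term, the strong law of large numbers, applied at each fixed truncation level, shows that
$$
\frac1N\sum_{i=1}^{4N}Y_i^2\,\ell(Y_i^2)\,1_{Y_i^2>N^{1/4}}\to0\quad\text{almost surely}. \tag{9}
$$
Since $\ell\ge1$, Corollary 4 gives $\sup_A\widehat R_n''(A)\to0$.

For the third term, let $T_N$ be as in Theorem 7, with $\mathcal A=\mathcal A_{4N}$ and $Z=(Y'')^2$. Then $\Lambda=\ell(4N)$, and by Jensen's inequality
$$
\sup_{A\in\mathcal A_n}R_n''(A)\le2\,\mathbb E[(Y'')^2]+2T_N .
$$
The expectation tends to zero. For $b>0$ we have $Ne^{-N/b}\le2\int_{N/2}^Ne^{-u/b}du$, so the sum of $Ne^{-N/b}$ over powers of two is at most $2b$. Since $Z\le Y^2$, the probabilities in Theorem 7 sum over these $N$ to at most $2+64\,\mathbb E[Y^2]/\epsilon$. Hence, almost surely, for all large $N$,
$$
T_N\le\frac{C\,\ell(4N)}N\sum_{i=1}^{4N}Y_i^2\,1_{Y_i^2>N^{1/4}}+\epsilon .
$$
If $Y_i^2>N^{1/4}$, then $4N\le N^2\le\lceil Y_i^2\rceil^8$, and regularity gives $\ell(4N)\le c_0^3\,\ell(Y_i^2)$. By (9), and since $\epsilon$ is arbitrary, $T_N\to0$ almost surely.

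Thus the left-hand side of (8) tends to zero uniformly. By Corollary 4, $\sup_A\widehat R_n(A)$ is almost surely bounded in $n$, and (7) follows. Finally, (7) and Lemma 9 give $\limsup_nR_n(\widehat A_n)\le R^*$, while $R_n\ge R^*$ always. ∎

The factor $\ell$ was needed only for the third term of (8). If the responses are truncated as above before both fitting and selection, that term is replaced by $\|Y''\|_2$, and $\mathbb E[Y^2]<\infty$ suffices for every search family. The next section shows that the unmodified procedure does need the factor $\ell$.

## 5. Necessity of the moment condition

We first show that a set with many shapes contains many windows, each of which links exactly one pair in a common configuration of points.

**Lemma 11.** *There is $\gamma=\gamma(d)\ge4$ with the following property. Let $s\ge2$ be an integer, $\delta>0$, and let $\mathcal A\subseteq\mathcal P$ be closed under positive scaling, with $M(\mathcal A)\ge s^\gamma$. Then there are $A_1,\dots,A_s\in\mathcal A$, with windows contained in the Euclidean ball of radius $\delta$, and distinct vectors $v_0=0,v_1,\dots,v_s$, such that for $0\le i<i'\le s$ and $1\le j\le s$,*
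$$
v_{i'}-v_i\in W_{A_j}\iff(i,i')=(0,j). \tag{10}
$$

**Proof.** Let $\Delta=(2ds^3)^d$, and choose $\gamma$ so that $s(3\Delta)^{2d^2}<s^\gamma$ for all $s\ge2$. There are $A_1,\dots,A_s\in\mathcal A$ with $\kappa(A_i,A_j)>\Delta$ for $i\ne j$. Otherwise, a maximal set with this separation and Lemma 16(i) would give $M(\mathcal A)\le s(3\Delta)^{2d^2}$.

Scale these matrices to have determinant one, and draw $v_j$ uniformly from $W_{A_j}$, independently for $1\le j\le s$. For $i\ne j$, the eigenvalues of $A_i^{-1/2}A_jA_i^{-1/2}$ have product one, so
$$
\lambda_{\max}^d\ge\lambda_{\max}/\lambda_{\min}>\Delta^2 .
$$
In coordinates where $W_{A_i}$ is the unit ball, every translate of $W_{A_j}$ therefore lies in a slab of width $2\Delta^{-1/d}$. A one-dimensional marginal of the uniform distribution on the unit ball has density at most $d/2$. Hence, for every $x$,
$$
\Pr[v_i\in x+W_{A_j}]\le d\,\Delta^{-1/d}=\frac1{2s^3}.
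$$

If $(i,i')\ne(0,j)$, one of $i,i'$ lies outside $\{0,j\}$. Conditioning on the other vector shows that $\Pr[v_{i'}-v_i\in W_{A_j}]\le1/(2s^3)$. There are at most $s^3$ triples $(i,i',j)$, so (10) holds with probability at least $1/2$. The vectors are almost surely distinct. A common rescaling of all windows and vectors completes the proof. ∎

In the following construction, one atom with a large response is surrounded by $s$ light atoms, one of which is likely to be missing from the sample. The remaining atoms force every minimizer of $\widehat R_n$ to copy the large response to a missing atom.

**Theorem 12.** *Consider any search family, and let $\psi:[0,\infty)\to[1,\infty)$ be non-decreasing with $\liminf_n\psi(n)/\ell(n)=0$. There are a distribution with $\|X\|\le1$, $Y=m(X)$ and $\mathbb E[Y^2\psi(Y^2)]<\infty$, and sample sizes $n_1<n_2<\cdots$, such that every cross-validation rule satisfies*
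$$
R_{n_k}(\widehat A_{n_k})\to\infty\quad\text{in probability}.
$$

**Proof.** The hypothesis implies $\ell(n)\to\infty$. In particular $d\ge2$, since there is only one shape when $d=1$. We build a discrete distribution in stages, giving each atom a mass and a response. Stage $0$ consists of the origin, with response $0$. It receives all the mass left at the end, which will be at least $1/2$. Put $n_0=1$.

*Anchors of stage $k\ge1$.* Let $F$ consist of all earlier atoms and $k+1$ new points $z_1,\dots,z_{k+1}$ of the open unit ball. Choose $z_0$ in that ball, on no line through two points of $F$. Define
$$
g_1(x)=x+\theta(x-z_0),\qquad g_2(x)=x+2\theta(x-z_0),
$$
where $\theta\in(0,1/2]$ is small enough that $g_1(F)$ and $g_2(F)$ lie in the open unit ball. The points $z_0$ and $x,g_1(x),g_2(x)$ for $x\in F$ are all distinct; we call them *anchors*. Choose $\delta\in(0,1/k]$ so that the anchors are more than $5\delta$ from each other and from the unit sphere.

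*Atoms of stage $k$.* For an integer $n=n_k$ to be chosen below, let
$$
s=\big\lfloor\min\{M(\mathcal A_n),n\}^{1/\gamma}\big\rfloor\le n^{1/4},\qquad L=\tfrac12\log s,\qquad y_k=\sqrt{kn/\ell(n)}.
$$
Take $A_1,\dots,A_s\in\mathcal A_n$ and $v_1,\dots,v_s$ from Lemma 11. We add four groups of atoms, with $j$ ranging over $1,\dots,s$.

1. *The spike.* The atom $z_0$ has mass $k/n$ and response $y_k$. Each atom $z_0+v_j$ has mass $L/n$ and response $0$.
2. *Forcing clusters.* For $1\le r\le k$, the atom $z_r$ has mass $1/n$ and each atom $z_r+v_j$ has mass $n^{-1/2}$. The atoms of cluster $r$ share a response in $(0,1)$ that is used nowhere else.
3. *The separating cluster.* Each atom $z_{k+1}+v_j$ has mass $n^{-1/2}$ and its own response in $(0,1)$, used nowhere else.
4. *Guards.* For every atom $x$ of an earlier stage, of a forcing cluster, or of the separating cluster, we add $g_1(x)$ with response $0$ and $g_2(x)$ with response $1$. Each has mass $n^{-1/2}$.

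Every atom so far lies within $2\delta$ of one anchor, so atoms with different anchors are more than $\delta$ apart.

The set $F$ does not depend on $n$, so the total mass of the new atoms tends to zero as $n\to\infty$. Also $s\to\infty$ and $L/\ell(n)\to1/(2\gamma)$. We can therefore choose $n=n_k>\max\{n_{k-1},4\}$ such that:

- the new atoms have total mass at most $2^{-k-1}/n_{k-1}$;
- every earlier atom has mass at least $n^{-1/2}$;
- $s>k$, $\ L\ge\ell(n)/(3\gamma)$, and $k^2\psi(n)/\ell(n)\le2^{-k}$.

The last condition gives $y_k^2\le n_k$. All other responses lie in $[0,1]$, so
$$
\mathbb E[Y^2\psi(Y^2)]\le\psi(1)+\sum_k\frac k{n_k}\cdot\frac{kn_k}{\ell(n_k)}\,\psi(n_k)<\infty .
$$

*A likely event.* For the sample of size $n=n_k$, let $\Omega_k$ be the event that:

- (a) no atom of a later stage is sampled;
- (b) $z_0$ and all atoms of mass at least $n^{-1/2}$ are sampled at least twice;
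- (c) some $z_r$ with $1\le r\le k$ is sampled exactly once;
- (d) some $z_0+v_j$ with $1\le j\le s$ is not sampled.

We check that $\Pr[\Omega_k]\to1$. Condition (a) fails with probability at most $2^{-k}$. An atom of mass at least $b/n$ is sampled fewer than twice with probability at most $(1+b)e^{-b/2}$. Taking $b=k$ for $z_0$, and $b=\sqrt n$ for the at most $\sqrt n$ other atoms concerned, settles (b).

The number of indices $r$ in (c) has mean $k(1-1/n)^{n-1}\sim k/e$ and second factorial moment $k(k-1)(1-1/n)(1-2/n)^{n-2}\sim k^2/e^2$. The number of indices $j$ in (d) is a sum of negatively correlated indicators with mean $s(1-L/n)^n\sim\sqrt s\to\infty$. By Chebyshev's inequality, both numbers are positive with probability tending to one.

*Matrices with zero leave-one-out error.* Given $A$, call two distinct sample indices *adjacent* if their inputs differ by a vector in $W_A$. We claim that $\widehat R_n(A)=0$ if and only if
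$$
\text{adjacent points have equal responses, and isolated points have response }0. \tag{11}
$$
Condition (11) is clearly sufficient. Conversely, if $\widehat R_n(A)=0$, then isolated points have response $0$, and every other response is an average of the adjacent ones with positive weights. In each connected component, all neighbors of a point with maximal response thus have that same response. So the response is constant on the component.

*On $\Omega_k$, the minimum of $\widehat R_n$ over $\mathcal A_n$ is zero.* Take $j$ from (d) and $A=A_j$. Adjacent points have the same anchor. Atoms with the same anchor have the same response, except in the spike and in the separating cluster. By (10), no two distinct atoms of the separating cluster differ by a vector in $W_{A_j}$. In the spike, only $z_0$ and $z_0+v_j$ do, and the latter is not sampled.

By (b), a sample point with non-zero response is either repeated, or is some $z_r$ with $1\le r\le k$ and then adjacent to a point at $z_r+v_j$. Thus (11) holds. Consequently, every cross-validation rule has $\widehat R_n(\widehat A_n)=0$ on $\Omega_k$.

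*On $\Omega_k$, every $A\in\mathcal P$ with $\widehat R_n(A)=0$ has a large risk.* By (11), the point $z_r$ from (c) has a neighbor with the same response. That neighbor lies at $z_r+v_j$ for some $j\ge1$, so $v_j\in W_A$. Let $x^*=z_0+v_j$. This atom is not sampled, since it would be adjacent to $z_0$ and have a different response.

We claim that $z_0$ is the only sampled atom in $x^*+W_A$. Suppose that $x$ is another one.

If $x=z_0+v_i$, then $i\notin\{0,j\}$ and $v_i-v_j\in W_A$. Two sampled atoms of the separating cluster are then adjacent, contradicting (11).

Otherwise, by (a), $x$ is one of $x',g_1(x'),g_2(x')$ for an atom $x'$ that received guards at stage $k$. So $x-z_0=t(x'-z_0)$ with $t\ge1$. The convex set $W_A$ contains $x-x^*$ and $x^*-z_0$, and hence their midpoint $\frac t2(x'-z_0)$. Since it contains $0$ and $\theta\le t/2$, it also contains
$$
\theta(x'-z_0)=g_2(x')-g_1(x').
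$$
These two guards are sampled and have different responses, again contradicting (11).

It follows that $m_{n,A}(x^*)=y_k$, whereas $m(x^*)=0$. Therefore
$$
R_n(A)\ge\frac Ln\,y_k^2=\frac{kL}{\ell(n)}\ge\frac k{3\gamma}.
$$
Since $\Pr[\Omega_k]\to1$, the theorem follows. ∎

The failure does not depend on how ties are broken, and the large error occurs at a point whose window is not empty. Nor does it require windows of very small volume. Suppose that the aspect ratios in $\mathcal A_n$ are at most $n^{a}$ with $a<1/d$. The windows $W_{A_j}$ have equal volumes and $\delta$ is fixed before $n$, so we can arrange that $n\,\mathrm{vol}(W_{A_j})\to\infty$ while their diameters tend to zero. These are the matrix forms of the classical bandwidth conditions.

Theorems 10 and 12 combine into an exact characterization.

**Corollary 13.** *Fix a regular search family, a cross-validation rule, and a non-decreasing $\psi:[0,\infty)\to[1,\infty)$. The following are equivalent.*

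1. *The rule is weakly consistent for all distributions with $\mathbb E[Y^2\psi(Y^2)]<\infty$.*
2. *The rule is strongly consistent for all these distributions.*
3. *The uniform law (7) holds for all these distributions.*
4. *$\ell(n)=O(\psi(n))$.*

**Proof.** Regularity gives $\ell(t)\le c_0\,\ell(\lfloor t\rfloor)$ for $t\ge2$, so 4 implies 3 by Theorem 10. Lemma 9 shows that 3 implies 2, and 2 trivially implies 1. Theorem 12 shows that 1 implies 4. ∎

The criterion for universal consistency needs no regularity assumption.

**Corollary 14.** *For any search family, a cross-validation rule is weakly consistent for all distributions with $\mathbb E[Y^2]<\infty$ if and only if $\sup_n\sup_{A\in\mathcal A_n}\kappa(A)<\infty$. In that case it is strongly consistent for all of them.*

**Proof.** If the aspect ratios are bounded, then $\ell$ is bounded by Lemma 16(i), and Theorem 10 applies. Otherwise, $\bigcup_n\mathcal A_n$ contains a sequence with $\kappa(A_{i+1})>4\kappa(A_i)$. Then $\kappa(A_i,A_j)>4$ for $i\ne j$, so $M(\mathcal A_n)\to\infty$. Theorem 12 applies with $\psi=1$. ∎

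**Corollary 15.** *Let $d\ge2$ and $a>0$. The exact moment conditions, in the sense of Corollary 13, are as follows.*

| Candidates at sample size $n$ | Moment condition |
|---|---|
| All scalar bandwidths | $\mathbb E[Y^2]<\infty$ |
| Diagonal matrices with aspect ratio at most $n^a$ | $\mathbb E[Y^2\log\log(e^e+Y^2)]<\infty$ |
| All diagonal matrices | $\mathbb E[Y^2\log(e+Y^2)]<\infty$ |
| All matrices, or those with aspect ratio at most $n^a$ | $\mathbb E[Y^2\log(e+Y^2)]<\infty$ |

**Proof.** By Lemma 16, $\ell(n)$ is of order $1$, $\log\log n$, $\log n$ and $\log n$, respectively. In particular, each family is regular. ∎

## 6. Conclusion

The integrability that cross-validation requires of the response is set by the number of window shapes it compares. A search over scales requires nothing beyond a second moment. A search over unboundedly many shapes always requires more, though never more than one logarithmic factor. Our analysis uses the compact support of the kernel, and our counterexamples are discrete. We have not determined the exact conditions for the Gaussian kernel or for inputs restricted to have a density.

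## Appendix A. Shape counts used in Section 5

**Lemma 16.** *Let $\Delta\ge1$.*

*(i) For every $Q\in\mathcal P$, $\ M(\{A:\kappa(A,Q)\le\Delta\})\le(3\Delta)^{2d^2}$.*

*(ii) If $d\ge2$, then $M(\{A:\kappa(A)\le\Delta\})\ge\Delta/3$.*

*(iii) If $d\ge2$, then $\log_5\Delta\le M(\{A\text{ diagonal}:\kappa(A)\le\Delta\})\le(1+\log_2\Delta)^d$.*

**Proof.** (i) After a linear change of variables and rescaling, we may assume that $Q=\mathrm{Id}$ and $\mathrm{Id}\preceq A\preceq\Delta^2\mathrm{Id}$. By the volume argument, this set of matrices contains a $1/3$-net in operator norm of size at most $(1+6\Delta^2)^{d^2}\le(3\Delta)^{2d^2}$. If $A'$ is a net point within $1/3$ of $A$, then $\frac23A'\preceq A\preceq\frac43A'$, so $\kappa(A,A')\le2$.

For the lower bounds, note that two matrices with $\kappa(A,A')>4$ cannot be covered by the same $Q$.

(ii) Let $u_\phi$ be the unit vector at angle $\phi$ in a fixed coordinate plane. The matrix $A_\phi=\Delta^2\mathrm{Id}-(\Delta^2-1)u_\phi u_\phi^\top$ has aspect ratio $\Delta$. Evaluating the norms at $u_\phi$ and $u_{\phi'}$ gives $\kappa(A_\phi,A_{\phi'})\ge\Delta^2\sin^2(\phi-\phi')$. This exceeds $4$ for distinct multiples of $4/\Delta$ in $[0,\pi/2]$, and there are at least $\Delta/3$ of these.

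(iii) For the lower bound, use $\mathrm{diag}(25^i,1,\dots,1)$ for integers $0\le i\le\log_5\Delta$. For the upper bound, rescale $A$ so that $\min_iA_{ii}=1$, and round each $\sqrt{A_{ii}}\in[1,\Delta]$ down to a power of two. ∎
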